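# A short proof of guaranteed tree bounds for convex or monotone multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maggioni and Pflug enclose the optimal value of a multistage stochastic program between its values on two finite scenario trees. We give a short proof of this enclosure for bounded scenario processes with arbitrary dependence, and for costs that are either jointly convex or nondecreasing in the data. The convex lower bound is the main point. It needs only an integrable process, follows from one change of variables and Jensen's inequality, and has no correction term. Our lower tree differs from theirs, and a change is necessary: their Proposition 3.5 is false as printed. For three stages, a density, and a product grid, we determine exactly when that proposition holds for all admissible costs. We also give a valid correction term for their tree. For a bounded process with a density, deterministic constraints, and a growth condition, both convex bounds converge.

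**Key words.** bounds, scenario trees, convex stochastic dominance, conditional quantiles, multistage stochastic programs

**AMS subject classifications.** 90C15, 90C25

## 1. Introduction

Let $\xi=(\xi_1,\dots,\xi_T)$ be an integrable scenario process with law $P$, and write $\xi^t=(\xi_1,\dots,\xi_t)$. A *policy* $x=(x_0,\dots,x_T)$ consists of a constant $x_0$ and Borel functions $x_t(\xi^t)$, with $x_t$ taking values in $\mathbb R^{d_t}$. We study

$$
v(P):=\inf_x\ \mathbb E\,Q(x(\xi),\xi). \tag{1.1}
$$

The cost $Q$ is Borel with values in $(-\infty,\infty]$, so it may encode constraints. An expectation is $+\infty$ if the positive part is not integrable. We take each $\xi_t$ to be scalar. This loses nothing, since a vector can be revealed one coordinate at a time, with $d_t=0$ in between.

The main assertion of Maggioni and Pflug [10] is that, for convex costs and for monotone costs, there are finite trees, built from $P$ alone, with

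$$
v(\underline P)\le v(P)\le v(\overline P). \tag{1.2}
$$

The difficult part is the convex lower bound for dependent data. It is their Proposition 3.5, which they identify as their main proposition and which allows a correction term. (Their Theorem 1.1 is background quoted from [13].) We prove (1.2) in the following form.

**Theorem 1.1.** *The finite trees constructed in section 3 do not depend on $Q$ and have the following properties.*

1. *If $Q$ is jointly convex, then $v(\underline P)\le v(P)$. If moreover $\xi$ is bounded, then $v(P)\le v(\overline P)$.*
2. *If $Q$ is nondecreasing in $\xi$ and $\xi$ is bounded, then $v(P_-)\le v(P)\le v(P_+)$.*

*The shape and the positive transition probabilities of the lower trees may be prescribed arbitrarily.*

*Remark (risk aversion).* For $0\le\alpha<1$, minimizing the average value-at-risk of $Q$ means minimizing the expectation of $q+(1-\alpha)^{-1}(Q-q)_+$, with $q$ an extra component of $x_0$ [14]. This cost inherits joint convexity, or monotonicity in $\xi$, from $Q$. Theorem 1.1 therefore covers this risk-averse objective as well.

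**Review of earlier work.** A recent survey is [11].

*Two-stage programs.* The classical lower and upper bounds come from the inequalities of Jensen [3, 9] and of Edmundson and Madansky [8].

*Multistage programs.* Barycentric bounding trees are due to Frauendorfer [1]; see [2] for autoregressive data. Bounds obtained by coarsening information appear in Wright [17] and Kuhn [6]. Apart from [10], the closest works are those of Kuhn [4, 5] and of Kuhn, Parpas, and Rustem [7]. They couple the process with a discrete one and transfer policies by conditional expectation, under conditions ensuring that nonanticipativity is preserved. That principle is theirs, and our lower tree can be read as an explicit coupling of this kind, available for every integrable law.

Two further ideas are borrowed. The representation of a process by independent uniform variables goes back to Rosenblatt [15], and Pennanen [12] uses such variables to generate trees. Our Lemma 3.1 is a stratified form of the observation behind Shapiro's statistical lower bound for conditionally sampled trees [16].

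**What this approach adds.** We dissect the cube of uniform variables instead of the range of $\xi$. The cost of every policy then becomes an average of costs on one fixed tree, and the two-stage Jensen bound finishes the proof. The whole argument for the convex lower bound is Lemma 2.1, Lemma 3.1, and Proposition 3.4.

Compared with [10], it needs no distinction between dependent and independent data, no subgradient bound, no correction, and no optimal policy. Compared with the coupling approach, it has no compatibility conditions to verify. The upper trees and the arguments for them are those of [10], included for completeness.

We do not prove Proposition 3.5 of [10] as printed, because Example 1 below refutes it. In its setting, our tree has the same shape, probabilities, and values of $\xi_1$ as the tree of [10]. Only the leaf values change. On a product grid, the two trees coincide whenever the printed proposition holds for all admissible costs.

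Section 2 recalls the two-stage bound, and section 3 proves Theorem 1.1. Section 4 compares the two lower trees, section 5 treats convergence, and section 6 uses a newsvendor problem to delimit the printed proposition. Section 7 concludes.

## 2. Bounding two-stage problems

We use Jensen's inequality in the following classical form (cf. [9]). The proof is included to show that the decision need not be integrable.

**Lemma 2.1.** *Let $J:\mathbb R^k\times\mathbb R^m\to(-\infty,\infty]$ be convex and Borel. If $X,Y$ are random vectors and $Y$ is integrable, then*

$$
\inf_x J(x,\mathbb EY)\le \mathbb E\,J(X,Y).
$$

*Proof.* A convex set in Euclidean space contains the mean of any integrable vector that lies in it almost surely. Otherwise some hyperplane through the mean would have the set on one side, the vector would lie in this hyperplane almost surely, and induction on the dimension would give a contradiction.

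We may assume $\mathbb EJ(X,Y)<\infty$. Apply this fact to the convex set $\{(y,c):J(x,y)\le c\text{ for some }x\}$ and the vector $(Y,\max\{J(X,Y),-M\})$, and let $M\to\infty$. ∎

## 3. Bounding multistage problems

Let $G_t(\cdot\mid\xi^{t-1})$ be the conditional distribution function of $\xi_t$. Define Borel functions $g_t:(0,1)^t\to\mathbb R$ recursively as the conditional quantiles. With $g^t=(g_1,\dots,g_t)$, they are characterized by

$$
g_t(u^t)\le z\iff u_t\le G_t\big(z\mid g^{t-1}(u^{t-1})\big). \tag{3.1}
$$

Put $g=g^T$. If $U$ is uniform on $(0,1)^T$, then (3.1) shows that $g(U)$ has law $P$.

Fix a finite rooted tree with all leaves at level $T$ and with positive transition probabilities. For a node $n$ at level $t$, let $p_n$ be its probability and $n_0,\dots,n_t=n$ its path from the root. Given decisions $\mathbf x=(\mathbf x_n)$ at all nodes and data $\mathbf y=(\mathbf y_n)$ at the nonroot nodes, the cost on the tree is

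$$
J(\mathbf x,\mathbf y)=\sum_{\ell\text{ leaf}}p_\ell\,Q(\mathbf x_{[\ell]},\mathbf y_{[\ell]}),
$$

where $[\ell]$ selects the entries along the path to $\ell$. The value of the tree with data $\mathbf y$ is $\inf_{\mathbf x}J(\mathbf x,\mathbf y)$. If siblings carry distinct data, this is (1.1) for the law of the data path.

At each nonleaf node, cut $(0,1)$ into consecutive open intervals $I_n$, one for each child $n$, with the transition probabilities as lengths. Attach to a node $n$ at level $t$ the box

$$
B_n=I_{n_1}\times\dots\times I_{n_t},
$$

which has volume $p_n$. The leaf boxes partition $(0,1)^T$ up to a null set. Let $\varphi_n$ be the increasing affine map of $(0,1)$ onto $I_n$. For $w\in(0,1)^T$ put

$$
u_n(w)=\big(\varphi_{n_1}(w_1),\dots,\varphi_{n_t}(w_t)\big)\in B_n,
\qquad \mathbf y_n(w)=g_t(u_n(w)).
$$

**Lemma 3.1.** *Let $x$ be a policy with $\mathbb EQ(x(\xi),\xi)<\infty$. Put $\mathbf x_n(w)=x_t(g^t(u_n(w)))$ at level $t\ge1$, and use $x_0$ at the root. Then*

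$$
\mathbb E\,Q(x(\xi),\xi)=\int_{(0,1)^T}J(\mathbf x(w),\mathbf y(w))\,dw. \tag{3.2}
$$

*Proof.* The left side equals $\sum_\ell\int_{B_\ell}Q(x(g(u)),g(u))\,du$. Substitute $u=u_\ell(w)$, whose Jacobian is $p_\ell$. The first $t$ coordinates of $u_\ell(w)$ are $u_{\ell_t}(w)$, so $g(u)=\mathbf y_{[\ell]}(w)$ and $x(g(u))=\mathbf x_{[\ell]}(w)$. ∎

When $\xi$ is bounded, let $\Xi=\Xi_1\times\dots\times\Xi_T$ be a product of nondegenerate compact intervals containing its range, and choose each conditional distribution to be concentrated on $\Xi_t$. The upper trees use a *rectangular dissection* as in [10]. Cut $\Xi_1$ into finitely many intervals, for each of these cut $\Xi_2$ into finitely many intervals, and so on. Let $e_t^-<e_t^+$ be the endpoints of the interval containing $\xi_t$, with a fixed rule at boundary points. These endpoints are functions of $\xi^t$.

### 3.1. Bounds from first-order dominance

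Let $\xi$ be bounded, and let $P_+$ be the law of $e^+=(e_1^+,\dots,e_T^+)$. Let $P_-$ be the fixed tree with any data $\mathbf y_n^-\le\inf_{B_n}g_t$. The inequality leaves room to separate siblings whose infima coincide.

**Proposition 3.2.** *If $\xi$ is bounded and $Q$ is nondecreasing in $\xi$, then $v(P_-)\le v(P)\le v(P_+)$.*

*Proof.* The integrand in (3.2) is at least $J(\mathbf x(w),\mathbf y^-)\ge v(P_-)$. For the upper bound, a policy $x$ for $P_+$ gives the policy $\xi\mapsto x(e^+)$ for $P$, and $Q(x(e^+),\xi)\le Q(x(e^+),e^+)$. ∎

The first-order lower bound in [10] uses lower corners of rectangles and also assumes monotonicity in the decisions. The tree $P_-$ does not need that assumption.

### 3.2. Bounds from convex dominance

#### 3.2.1. The upper tree

Let $\xi$ be bounded. Set $r_t(\xi,w)=e_t^+$ if $w_t\le(\xi_t-e_t^-)/(e_t^+-e_t^-)$, and $r_t(\xi,w)=e_t^-$ otherwise. Then $\int r(\xi,w)\,dw=\xi$. Let $\overline P$ be the law of $\overline\xi=r(\xi,W)$, where $W$ is uniform on $(0,1)^T$ and independent of $\xi$. This is the corner tree with product weights of [10].

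**Proposition 3.3.** *If $\xi$ is bounded and $Q$ is jointly convex, then $v(P)\le v(\overline P)$.*

*Proof.* Given a policy $\overline x$ for $\overline P$, form the finite convex combination $x(\xi)=\int\overline x(r(\xi,w))\,dw$. It is a policy, since $r_1,\dots,r_t$ depend on $\xi$ only through $\xi^t$. By convexity,

$$
Q(x(\xi),\xi)\le\int Q\big(\overline x(r(\xi,w)),r(\xi,w)\big)\,dw .
$$

Take expectations and minimize over $\overline x$. ∎

#### 3.2.2. The lower tree

Let $\underline P$ be the fixed tree with the box means as data:

$$
\underline{\mathbf y}_n=\frac1{p_n}\int_{B_n}g_t(u)\,du=\int_{(0,1)^T}\mathbf y_n(w)\,dw. \tag{3.3}
$$

These exist because $\xi$ is integrable.

**Proposition 3.4.** *If $Q$ is jointly convex, then $v(\underline P)\le v(P)$.*

*Proof.* The function $J$ is convex. For every policy with expected cost less than $\infty$, Lemmas 3.1 and 2.1 give

$$
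\mathbb E\,Q(x(\xi),\xi)=\int J(\mathbf x(w),\mathbf y(w))\,dw\ \ge\ \inf_{\mathbf x}J(\mathbf x,\underline{\mathbf y})=v(\underline P).\qquad ∎
$$

This completes the proof of Theorem 1.1.

*Remark (densities).* If $P$ has a density, as assumed in [10], we choose every $G_t(\cdot\mid\xi^{t-1})$ continuous. Then

$$
G_t\big(g_t(u^t)\mid g^{t-1}(u^{t-1})\big)=u_t. \tag{3.4}
$$

Thus $g_t$ is strictly increasing in $u_t$, and siblings in $\underline P$ carry distinct data.

*Remark (simulation).* The proof uses only that $g(U)$ has law $P$ and that $g_t$ depends on $u^t$. Any simulator of this form may replace the quantiles. To estimate (3.3), one groups the simulated paths by the random numbers that generated them, so these numbers must be recorded. The guarantee refers to the exact integrals.

## 4. The two lower trees: A comparison and an example

Let $T=2$, and let $P$ have a density on $\Xi$. Consider a dissection into rectangles $A_{i,j}=A_i\times(b_{i,j},b_{i,j+1}]$, indexed in increasing order, and discard those of probability zero. Let $p_{i,j}$ and $(z_1^{i,j},z_2^{i,j})$ be their probabilities and barycenters. Put

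$$
p_i=\sum_jp_{i,j},\qquad \bar z_1^i=\mathbb E[\xi_1\mid\xi_1\in A_i].
$$

The lower tree of [10], which we call $P^\circ$, has paths $(\bar z_1^i,z_2^{i,j})$ with probabilities $p_{i,j}$. Proposition 3.5 of [10] asserts, for jointly convex $Q$, that

$$
v(P^\circ)-\sum_ip_i\,C(\bar z_1^i)\max_j|\bar z_1^i-z_1^{i,j}|\le v(P), \tag{4.1}
$$

where $C$ bounds the subgradients of $Q$ with respect to $\xi_1$, uniformly in the other arguments. We call a jointly convex cost with such a bound *admissible*. Our $\bar z_1^i$ follows [10, section 4]. The formula in [10, section 3.2.2] differs, but gives the same value in the next example.

*Example 1.* Let $\xi_1$ be uniform on $[-2,2]$. Given $\xi_1$, let $\xi_2$ be uniform on $[-1,0]$ if $|\xi_1|<1$, and uniform on $[0,1]$ otherwise. Take $Q=|x_1-\xi_2|$. The conditional median is optimal, so $v(P)=1/4$.

Use the rectangles $[-2,2]\times(-1,0]$ and $[-2,2]\times(0,1]$. Their barycenters are $(0,-\frac12)$ and $(0,\frac12)$, each with probability $\frac12$. Hence $v(P^\circ)=1/2$, and the correction vanishes whatever $C$ is. Inequality (4.1) reads $1/2\le1/4$, which is false.

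By contrast, $g_2(u)=u_2-\mathbf 1_{\{|g_1(u_1)|<1\}}$. Formula (3.3) gives the leaves $\pm\frac14$, and $v(\underline P)=1/4$.

The argument in [10] averages the decision $x_1$ over $A_{i,j}$ and treats the result as depending on $i$ alone. In general it depends on $j$ too, and so anticipates $\xi_2$. The following condition rules this out:

**(I)** For all $i,j$, the function $G_2(b_{i,j}\mid\xi_1)$ is almost surely constant on $\{\xi_1\in A_i\}$.

It is weaker than the conditional independence in Case I of [10].

Build $\underline P$ with the shape and probabilities of $P^\circ$. By (3.1), $g_1^{-1}(A_i)=I_i$ up to a null set, so its first-level data are the $\bar z_1^i$. Denote its leaf data by $y^{i,j}$.

**Proposition 4.1.** *In the setting of this section, let $Q$ be jointly convex.*

1. *Under* (I), *$P^\circ=\underline P$, and (4.1) holds with zero correction.*
2. *Whether or not* (I) *holds, suppose that there are constants $C_{i,j}$ with*
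$$
Q(x,\bar z_1^i,y)\ge Q(x,\bar z_1^i,z_2^{i,j})-C_{i,j}|y-z_2^{i,j}|\quad\text{for all }x,y,
$$
*as is the case when they bound subgradients with respect to $\xi_2$ at these points, uniformly in $x$. Then*
$$
v(P^\circ)-\sum_{i,j}p_{i,j}\,C_{i,j}\,|y^{i,j}-z_2^{i,j}|\le v(P). \tag{4.2}
$$

*Proof.* The constant in (I) must equal $\sum_{k<j}p_{i,k}/p_i$, the left endpoint of $I_{i,j}$. By (3.1), $g^{-1}(A_{i,j})=I_i\times I_{i,j}$ up to a null set. Averaging $g$ over this box gives $(z_1^{i,j},z_2^{i,j})=(\bar z_1^i,y^{i,j})$, and Proposition 3.4 proves part 1.

For part 2, set $y=y^{i,j}$ in the hypothesis, sum with weights $p_{i,j}$, and minimize over the node decisions. The left side of (4.2) is then at most $v(\underline P)\le v(P)$. ∎

In Example 1, (4.2) holds with equality for $C_{i,j}=1$.

## 5. Closing the gap

We use the growth condition of [10, Proposition 5.1].

**Proposition 5.1.** *Let $P$ have a density on the compact box $\Xi$. Let $Q(x,z)=Q_0(x,z)$ for $x\in\mathbb X$ and $Q(x,z)=\infty$ otherwise, where $Q_0$ is finite and jointly convex and $\mathbb X$ is nonempty, closed, and convex. Suppose that there are $c,\gamma>0$ and vectors $q(\bar z\mid x)$ with*

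$$
Q_0(x,z)\le Q_0(x,\bar z)+\langle q(\bar z\mid x),z-\bar z\rangle+c\|z-\bar z\|^\gamma
\qquad(x\in\mathbb X;\ z,\bar z\in\Xi).
$$

*Then $v(\underline P)\to v(P)$ as the largest transition probability tends to zero, and $v(\overline P)\to v(P)$ as the largest diameter of the rectangles tends to zero.*

*Proof.* Take $\xi=g(U)$. Enlarge each family of sibling intervals to a partition of $\mathbb R$ into intervals. Every $u\in\mathbb R^T$ then selects a leaf $\ell(u)$, whose ancestor at level $t$ depends only on $u^t$. Put

$$
\underline\xi=\underline{\mathbf y}_{[\ell(U)]}=\mathbb E[\xi\mid\ell(U)],
\qquad \Delta=c\,\mathbb E\|\xi-\underline\xi\|^\gamma .
$$

Box averages converge to $g$ in $L^1$ as the boxes shrink. Indeed, this is clear for continuous functions on the closed cube, these are dense, and averaging is an $L^1$ contraction. Since $g$ is bounded, $\Delta\to0$.

Fix node decisions $\mathbf x$ with $J(\mathbf x,\underline{\mathbf y})<\infty$. By (3.4), $U^t$ is a Borel function of $\xi^t$, so $\mathbf x_{[\ell(U)]}$ is a policy. Let $\lambda$ be its expected cost. Apply the growth condition with $z=\xi$ and $\bar z=\underline\xi$. The linear term has mean zero on each leaf box, so

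$$
v(P)\le\lambda\le J(\mathbf x,\underline{\mathbf y})+\Delta. \tag{5.1}
$$

Thus $v(\underline P)\le v(P)\le v(\underline P)+\Delta$, which proves the first claim.

Now let $\eta>0$. Lusin's theorem gives continuous functions $h_t$ such that $h_t(\xi^t)=U_t$ for all $t$ on an event $E$ of probability at least $1-\eta$. The map $z\mapsto\mathbf x_{[\ell(h(z))]}$ is a policy with finitely many values, all in $\mathbb X$. Its cost

$$
f(z)=Q_0(\mathbf x_{[\ell(h(z))]},z)
$$

satisfies $|f|\le M$ on $\Xi$, with $M$ independent of $\eta$.

Almost surely on $E$, the point $h(\xi)=U$ lies in an open leaf box. There $f$ is continuous at $\xi$, and $f(\xi)=Q(\mathbf x_{[\ell(U)]},\xi)$. Since $\|\overline\xi-\xi\|$ is at most the largest diameter of the rectangles, bounded convergence gives

$$
\limsup v(\overline P)\le\limsup\mathbb Ef(\overline\xi)\le\lambda+2M\eta .
$$

Let $\eta\to0$, use (5.1), and minimize over $\mathbf x$. This yields $\limsup v(\overline P)\le v(P)+\Delta$. As $\Delta$ can be made arbitrarily small, Proposition 3.3 completes the proof. ∎

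*Remark.* In contrast to the discussion in [10, section 5], the required diameter cannot be chosen from $c$, $\gamma$, and the tolerance alone. In Example 1, multiply $\xi_1$ by a small $\delta>0$, keep one interval for it, and cut $[-1,1]$ into pieces of length at most $\delta$. Symmetry in $\xi_1$ makes $\overline\xi_1$ and $\overline\xi_2$ independent. Hence $v(\overline P)\ge\min_s\mathbb E|s-\xi_2|=1/2$ for every $\delta$, while $v(P)=1/4$.

## 6. Case study: A newsvendor problem

Return to the setting of section 4 and assume a *product grid*, $b_{i,j}=b_j$, as in the example of [10, section 4]. After observing $\xi_1$, a vendor orders $x_1\in[b,b+\varepsilon]$ at unit price $1-\tau$ and then sells $\min\{x_1,\xi_2\}$ at unit price $1$. The cost is

$$
Q=(x_1-\xi_2)_+-\tau x_1\quad\text{for }x_1\in[b,b+\varepsilon], \tag{6.1}
$$

and $\infty$ otherwise. It is jointly convex and does not involve $\xi_1$, so it is admissible with $C=0$.

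**Proposition 6.1.** *Let $T=2$, let $P$ have a density on $\Xi$, and fix a product grid. Then (4.1) holds for all admissible costs if and only if* (I) *holds. If* (I) *fails, some cost of the form (6.1) has $v(P^\circ)>v(P)$.*

*Proof.* Sufficiency is Proposition 4.1. If (I) fails, choose a grid point $b$ and an index $i$ such that $H=G_2(b\mid\xi_1)$ is not almost surely constant on $\{\xi_1\in A_i\}$. Put $\tau_k=\mathbb E[H\mid\xi_1\in A_k]$ and $\tau=\tau_i$. Jensen's inequality on each $A_k$, which is strict on $A_i$, gives

$$
\kappa:=\mathbb E(\tau-H)_+-\sum_kp_k(\tau-\tau_k)_+>0 .
$$

The constant order $x_1=b$ has the same expected cost $v_0$ under $P$ and $P^\circ$, because $(b-\xi_2)_+$ is affine on each rectangle.

Since $P$ has a density, no $z_2^{k,j}$ equals $b$. For small $\varepsilon$, none lies in $[b,b+\varepsilon]$. The conditional expected cost at node $k$ is then affine in $x_1$, with slope $\tau_k-\tau$. Therefore

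$$
v(P^\circ)=v_0-\varepsilon\sum_kp_k(\tau-\tau_k)_+ .
$$

Under $P$, order $b+\varepsilon$ if $H<\tau$, and $b$ otherwise. From

$$
(b+\varepsilon-\xi_2)_+-(b-\xi_2)_+\le\varepsilon\,\mathbf 1_{\{\xi_2\le b+\varepsilon\}}
$$

we obtain

$$
v(P)\le v_0-\varepsilon\,\mathbb E(\tau-H)_++\varepsilon\,P(b<\xi_2\le b+\varepsilon).
$$

Hence $v(P^\circ)-v(P)\ge\varepsilon\big(\kappa-P(b<\xi_2\le b+\varepsilon)\big)$, which is positive for small $\varepsilon$. ∎

*Example 2.* In [10, section 4], the conditional law of $\xi_2$ is $\mathrm{Beta}(2,\beta)$ with $\beta=(1.4-0.8\xi_1)/(0.3+0.4\xi_1)$, which is strictly decreasing in $\xi_1$. For $0<b<1$, the distribution function $1-(1-b)^\beta(1+\beta b)$ is strictly increasing in $\beta$. So (I) fails on every product grid that cuts the range of $\xi_2$, and (4.1) fails for a suitable newsvendor. This does not decide whether the numerical bounds reported in [10], which concern a different cost, are valid.

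## 7. Conclusions

After a change of variables, the cost of a multistage policy is an average of costs on a fixed finite tree. For jointly convex costs, the tree of mean data is therefore a lower bound, whatever the dependence between stages. The tree of rectangle barycenters coincides with it under condition (I). For three stages, a density, and a product grid, this is the only situation in which the barycenter tree is a lower bound for all convex costs.
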